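\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of Weight Identifiability under a Rank Condition in Finite-Horizon Inverse LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer who has recovered the feedback gains of a linear quadratic regulator (LQR) would like to know whether they determine its objective function. Consider the discrete-time finite-horizon problem with known dynamics, an invertible system matrix, an input matrix of full column rank, and positive definite terminal and input weights. Qu, He and Duan proved that a rank condition makes the terminal, state and input weights unique up to a common positive factor. We prove this theorem in a few lines. The factor is chosen at the outset as a generalized eigenvalue of the two input weights, and the problem then becomes linear. We also show that, for unstructured weights, the rank condition can hold only for scalar systems. Our proof does not use this fact, and its key step leads to a criterion that can be met in every dimension. For a fully actuated system, any horizon of at least two suffices if certain matrices formed from the gains have no nontrivial common invariant subspace.
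\end{abstract}

\section{Introduction}
A mobile agent under optimal control reveals something about its objective whenever it moves. An observer who recovers that objective can predict or imitate the motion from new initial states. Scaling an LQR objective does not change the controller, so the natural question is: \emph{When do the feedback gains determine the weighting matrices up to one scalar?}

This is a question of inverse optimal control (IOC). In continuous time, \cite{jameson} characterizes the gains that arise from a quadratic cost, and \cite{jean} relates non-uniqueness in a fixed-endpoint problem to a product structure. For free endpoints, \cite{li} describes the equivalent costs when the input weight is known, \cite{cao} recovers the input weight when the terminal weight is known, and \cite{yu} treats unknown dynamics with proportional terminal and state weights. In discrete time, \cite{zhang} proves uniqueness of the state weight for a long enough horizon, with identity input weight and zero terminal weight.

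Qu, He and Duan \cite{qu} allow all three weights $H,Q,R$ to be unknown. Their main identifiability result, \cite[Theorem~3]{qu}, gives uniqueness up to scale under a rank condition.\footnote{Our numbering and comments refer to the arXiv version \cite{qu}. We have not compared it with the journal article \cite{qutac}.} Theirs is the only earlier proof of it that we know. It compares the quantities $R^{-1}B^TP_k$ for two objectives, where $P_k$ is the Riccati matrix. These are bilinear in $R^{-1}$ and $(Q,H)$. The proof therefore passes through the matrix inversion lemma, an expansion of the Riccati recursion and a lifting to Kronecker products. The scalar appears only at the end, when two equal Kronecker products are factored.

We reverse this order. We first choose $\alpha$ so that $R'-\alpha R$ is singular, as in the usual proof of Schur's lemma, and then subtract the two optimality equations. One null vector of $R'-\alpha R$ removes the input weights from the difference. Subtracting two Riccati recursions and cancelling the closed-loop matrix goes back at least to \cite[Theorem~2.1]{zhang}, where the input weight is known. The null vector makes that device work when it is unknown.

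This paper contains three results.
\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem~3]{qu}, with the same hypothesis and conclusion.
\item We show that this hypothesis, for unstructured weights, fails whenever the state dimension is at least two.
\item Under an irreducibility condition and a lower bound on the horizon, we find all objectives with the given gains. This yields a counterexample to the claim in \cite[Corollary~1]{qu} that short horizons always prevent identification.
\end{itemize}
The proof of the first result is Appendix~\ref{app:main}, and it does not use the other two.

Section~\ref{sec:pre} sets up the problem and Section~\ref{sec:id} states the theorem. Section~\ref{sec:scope} examines its hypothesis and offers a replacement. Examples appear in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
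\subsection{Model Description}
The agent obeys $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\mathbb{R}^n$ and $u_k\in\mathbb{R}^m$, and minimizes
\[
\frac12x_N^THx_N+\frac12\sum_{k=0}^{N-1}\left(x_k^TQx_k+u_k^TRu_k\right).
\]
We keep the standing assumptions of \cite{qu} throughout.

\begin{assumption}\label{ass}
The matrix $A$ is invertible, $B$ has rank $m$, and $(A,B)$ is controllable. Every weight triple satisfies $H\succ0$, $Q\succeq0$ and $R\succ0$.
\end{assumption}

The optimal input is $u_k=-K_kx_k$. With $A_k^c=A-BK_k$ and $P_N=H$, the gains for $k=N-1,\dots,0$ are given by
\begin{align}
K_k&=(R+B^TP_{k+1}B)^{-1}B^TP_{k+1}A,\label{K}\\
P_k&=Q+K_k^TRK_k+(A_k^c)^TP_{k+1}A_k^c.\label{P}
\end{align}
Each $P_k$ is symmetric and positive semidefinite. Rearranging \eqref{K}, and substituting the result into \eqref{P}, gives
\begin{align}
RK_k&=B^TP_{k+1}A_k^c,\label{stat}\\
P_k&=Q+A^TP_{k+1}A_k^c.\label{lin}
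\end{align}
We need two elementary facts.
\begin{itemize}
\item[(a)] Each $A_k^c$ is invertible. Indeed, $A_k^cx=0$ gives $K_kx=0$ by \eqref{stat}, hence $Ax=0$ and $x=0$.
\item[(b)] $K_{N-1}$ has rank $m$. This follows from \eqref{K}, since $B^THA$ has rank $m$.
\end{itemize}

\subsection{Problem Formulation}
The observer knows $A$, $B$ and $K_{0:N-1}=(K_0,\dots,K_{N-1})$. We call $(H,Q,R)$ \emph{identifiable} if every triple $(H',Q',R')$ with the same gains is a positive multiple of it.

For two triples with the same gains and a number $\alpha$, write
\[
\Delta R=R'-\alpha R,
\]
and define $\Delta H$, $\Delta Q$ and $\Delta P_k$ in the same way. The task is to find $\alpha>0$ for which $\Delta H$, $\Delta Q$ and $\Delta R$ vanish. We write $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices.

\section{Objective Function Identification}\label{sec:id}
\subsection{Rank Condition}
Once the gains are fixed, \eqref{lin} is a linear recursion. For $X,Y\in\mathbb{S}^n$, define $L_k=L_k(X,Y)$ by
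\[
L_N=Y,\qquad L_k=X+A^TL_{k+1}A_k^c.
\]
Then $L_k$ is linear in $(X,Y)$, and every triple with these gains satisfies
\begin{equation}\label{PL}
P_k=L_k(Q,H).
\end{equation}
For $S\in\mathbb{S}^m$, put
\begin{equation}\label{ell}
\ell_i(S;X,Y)=\operatorname{tr}\left(SB^T(L_i-L_{i+1})\right).
\end{equation}
This is a bilinear form in $S$ and $(X,Y)$. The space of all bilinear forms in these variables has dimension
\[
d=\frac{m(m+1)}{2}\cdot n(n+1).
\]
The \emph{rank condition} is that $d$ of the forms $\ell_1,\dots,\ell_{N-1}$ are linearly independent. Equivalently, they span that space.

\begin{remark}\label{rem:same}
This is the hypothesis of \cite[Theorem~3]{qu}, written without coordinates. The block product in \cite[Appendix~D]{qu} is the expansion of $B^T(L_i-L_{i+1})$ at $(Q,H)$. The matrix called $\mathcal{P}_i(\mathcal{E}_i)$ there is the coefficient matrix of $\ell_i$ in the upper triangular entries of $S$, $X$ and $Y$. Thus the vectors $\mathrm{vec}(\mathcal{P}_i(\mathcal{E}_i))$ are independent exactly when the forms $\ell_i$ are.

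Some index limits printed there overrun the horizon, and we read them as the derivation requires. For $m<n$, the trace used there and in \eqref{ell} is applied to a rectangular matrix. It may be read as the sum of the diagonal entries or as any other fixed linear functional. Our proofs hold for every such choice.
\end{remark}

\subsection{Uniqueness up to a Scalar}
The key step says that a direction on which the scaled input weights agree gives a direction on which the scaled Riccati matrices agree. It needs no rank condition.

\begin{lemma}\label{key}
Let two triples generate the same gains, and let $R'v=\alpha Rv$. Then $v^TB^T\Delta P_k=0$ for $k=1,\dots,N$.
\end{lemma}

Evaluating the forms \eqref{ell} at $S=vv^T$ now gives the theorem.

\begin{theorem}[{\cite[Theorem~3]{qu}}]\label{main}
Under Assumption~\ref{ass}, let $(H,Q,R)$ and $(H',Q',R')$ generate the same gains $K_{0:N-1}$. If the rank condition holds, then
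\[
(H',Q',R')=\alpha\,(H,Q,R)\quad\text{for some }\alpha>0.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} proves the lemma and the theorem.
\end{proof}

\begin{remark}
The argument covers two further statements of \cite{qu}. If both triples are diagonal, $v$ can be taken to be a coordinate vector. The proof then stays within diagonal matrices, where $2mn$ replaces $d$. In the final-state only setting of \cite[Theorem~1]{qu}, we have $H=H'=I$. Equal closed-loop matrices give equal gains, so \eqref{stat} yields $(R'-R)K_{N-1}=0$, and $R'=R$ by (b).
\end{remark}

\section{Scope of the Rank Condition and an Alternative Criterion}\label{sec:scope}
\subsection{Restriction to Scalar Systems}
The rank condition turns out to be very restrictive.

\begin{theorem}\label{empty}
If $n\geqslant2$, then for every horizon and every weight triple, the forms $\ell_0,\dots,\ell_{N-1}$ span a space of dimension less than $d$.
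\end{theorem}
\begin{proof}
Appendix~\ref{app:empty} exhibits a common zero of these forms.
\end{proof}

This concerns the unstructured condition of Theorem~\ref{main}. We make no such claim about its diagonal variant.

\subsection{Irreducible Gains}
Lemma~\ref{key} remains useful in higher dimensions. Define the $m\times m$ matrices
\[
F_k=K_kA^{-1}B,\qquad k=0,\dots,N-1.
\]
Call the gains \emph{irreducible} if $\{0\}$ and $\mathbb{R}^m$ are the only subspaces invariant under every $F_k$. This is automatic for $m=1$. The condition is in the spirit of excluding the product structure of \cite{jean}.

\begin{theorem}\label{class}
Under Assumption~\ref{ass}, let $(H,Q,R)$ generate irreducible gains, with $N\geqslant n-m+2$. A weight triple $(H',Q',R')$ generates the same gains if and only if
\begin{equation}\label{shape}
\begin{gathered}
H'=\alpha H+Z,\qquad R'=\alpha R,\\
Q'=\alpha Q+Z-A^TZA
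\end{gathered}
\end{equation}
for some $\alpha>0$ and $Z\in\mathbb{S}^n$ with $ZB=0$. The ``if'' part needs neither irreducibility nor the bound on $N$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:class} derives this from Lemma~\ref{key}.
\end{proof}

The terms in $Z$ telescope along every trajectory. This ambiguity is known as potential shaping, and its continuous-time form is recorded in \cite[Proposition~3.5]{yu}.

\begin{corollary}\label{cor}
If $m=n$, $N\geqslant2$ and the gains are irreducible, then $(H,Q,R)$ is identifiable. If $m<n$ and $Q\succ0$, it is not identifiable for any horizon.
\end{corollary}
\begin{proof}
For $m=n$, the equation $ZB=0$ forces $Z=0$. For $m<n$, choose $z\neq0$ with $B^Tz=0$. Take $\alpha=1$ and $Z=\varepsilon zz^T$ in \eqref{shape}, with $\varepsilon>0$ so small that $Q'\succ0$.
\end{proof}

\begin{remark}
The equations derived in \cite{qu} involve $P_1,\dots,P_N$, which is why the rank condition uses $\ell_1,\dots,\ell_{N-1}$. Theorem~\ref{main} remains true if $\ell_0$ is counted as well. In that case Theorem~\ref{empty} forces $m=n=1$, so $N\geqslant d=2$ and Corollary~\ref{cor} applies.
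\end{remark}

\section{Illustrative Examples}\label{sec:ex}
\subsection{A System Satisfying the Rank Condition}
Let $A=B=H=R=1$, $Q=0$ and $N=3$. Then $A_2^c=1/2$ and $A_1^c=2/3$, so
\[
\ell_2=S\left(X-\tfrac12Y\right),\qquad
\ell_1=S\left(\tfrac23X-\tfrac16Y\right).
\]
These forms are independent and $d=2$, so Theorem~\ref{main} applies.

\subsection{Identification from Two Gains}
Let $m=n\geqslant2$, $N=2$ and $A=B=R=I$. Take $H=\operatorname{diag}(1,\dots,n)$ and $Q=I+\mathbf{1}\mathbf{1}^T$, where $\mathbf{1}$ is the all-ones vector. Here $F_k=I-(I+P_{k+1})^{-1}$ has the same invariant subspaces as $P_{k+1}$. Those of $P_2=H$ are the coordinate subspaces. The matrix $P_1=Q+H(I+H)^{-1}$ has only positive entries, so it preserves no nonzero proper coordinate subspace.

By Corollary~\ref{cor} the weights are identifiable, although $N=2$ and $d\geqslant18$. This contradicts \cite[Corollary~1]{qu}, which asserts that identification is impossible for $N<d$.

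\subsection{Reducible Gains}
Let $A=I_2$, $B=0.2I_2$ and $(H,Q,R)=(5W,0.1W,0.5W)$ with $W\succ0$. The choice $W=I_2$ is the hardware example of \cite{qu}. Backward induction shows that $P_k=p_kW$ and $K_k=\kappa_kI_2$, with scalars $p_k,\kappa_k$ independent of $W$. All these triples have the same gains, so irreducibility cannot be omitted from Corollary~\ref{cor}.

\section{Conclusion}\label{sec:con}
Choosing the scale as a generalized eigenvalue reduces the identifiability theorem of Qu, He and Duan to one subtraction and one rank-one test. For unstructured weights, their rank condition can hold only in dimension one. The same lemma describes all equivalent objectives in any dimension when the gains are irreducible and $N\geqslant n-m+2$. All results assume exact gains, and error bounds for estimated gains are left for future work.

\appendices
\section{Proof of Lemma~\ref{key} and Theorem~\ref{main}}\label{app:main}
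\emph{The lemma.} Subtract $\alpha$ times \eqref{stat} from the same equation for the primed triple:
\begin{equation}\label{diff}
\Delta R\,K_k=B^T\Delta P_{k+1}A_k^c,\qquad k=0,\dots,N-1.
\end{equation}
By symmetry $v^T\Delta R=0$, so $v^TB^T\Delta P_{k+1}A_k^c=0$. Cancel $A_k^c$ using (a). \hfill$\square$

\medskip
\emph{The theorem.} The matrix $R^{-1}R'$ is similar to $R^{-1/2}R'R^{-1/2}\succ0$. Hence $R'v=\alpha Rv$ for some $\alpha>0$ and real $v\neq0$. By \eqref{PL} we have $L_k(\Delta Q,\Delta H)=\Delta P_k$, so the lemma gives
\[
\ell_i(vv^T;\Delta Q,\Delta H)
=\operatorname{tr}\left(vv^TB^T(\Delta P_i-\Delta P_{i+1})\right)=0
\]
for $i=1,\dots,N-1$. These forms span all bilinear forms, so each entry of $vv^T$ times each entry of $\Delta Q$ or $\Delta H$ is zero. As $v\neq0$, we get $\Delta Q=\Delta H=0$. Now \eqref{diff} at $k=N-1$ reads $\Delta R\,K_{N-1}=0$, and (b) gives $\Delta R=0$. \hfill$\square$

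\section{Proof of Theorem~\ref{empty}}\label{app:empty}
Extend $L_k$ and $\ell_i$ to complex symmetric matrices by the same formulas, without conjugation. The coefficient matrices do not change. If the $\ell_i$ spanned all real bilinear forms, they would therefore span all complex ones. They could then have no common zero with $S\neq0$ and $(X,Y)\neq0$. We construct such a zero.

i) Let $m<n$. Choose $z\neq0$ with $B^Tz=0$, and set $Y=zz^T$ and $X=Y-A^TYA$. Since $YA_k^c=YA$, induction gives $L_k=Y$ for all $k$. Thus $\ell_i(S;X,Y)=0$ for all $i$ and $S$.

ii) Let $m=n\geqslant2$. Choose a complex $z\neq0$ with $A^Tz=\lambda z$. Since $m\geqslant2$, there is a complex $v\neq0$ with $v^TB^Tz=0$. We have
\[
L_k(0,zz^T)=\lambda^{N-k}zz^TA_{N-1}^c\cdots A_k^c,
\]
so $v^TB^TL_k=0$ for all $k$. Thus $\ell_i(vv^T;0,zz^T)=0$ for all $i$. \hfill$\square$

\section{Proof of Theorem~\ref{class}}\label{app:class}
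Assume \eqref{shape}, so that $P_N'=\alpha P_N+Z$. If $P_{k+1}'=\alpha P_{k+1}+Z$, then $B^TZ=0$ and \eqref{K} give $K_k'=K_k$. Since $ZA_k^c=ZA$, equation \eqref{lin} gives $P_k'=\alpha P_k+Z$. By induction all gains agree.

Conversely, let the gains agree, and choose $\alpha$ as in Appendix~\ref{app:main}. By \eqref{K},
\[
RF_k=R-R(R+B^TP_{k+1}B)^{-1}R
\]
is symmetric, and likewise so is $R'F_k$. (This is the discrete analogue of the classical symmetry of $RKB$ \cite{jameson,cao}.) Hence $\Delta R\,F_k=F_k^T\Delta R$, and the nonzero subspace $\ker\Delta R$ is invariant under every $F_k$. Irreducibility gives $\Delta R=0$.

Lemma~\ref{key} now applies to every $v$, so $\Delta P_kB=0$ for $k=1,\dots,N$. In particular, $Z=\Delta H$ satisfies $ZB=0$, and \eqref{lin} gives
\[
\Delta P_k=\Delta Q+A^T\Delta P_{k+1}A.
\]
We finish with the controllability argument of \cite[Theorem~2.1]{zhang}, applied to successive differences. Put
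\[
D=\Delta P_{N-1}-\Delta P_N=\Delta Q+A^TZA-Z.
\]
For $0\leqslant j\leqslant N-2$, the recursion gives
\[
(A^T)^jDA^j=\Delta P_{N-1-j}-\Delta P_{N-j}.
\]
Multiplying on the right by $B$ and cancelling $(A^T)^j$ yields $DA^jB=0$. The rank of $[B,AB,\dots,A^jB]$ starts at $m$ and, by controllability, increases strictly until it reaches $n$. It therefore equals $n$ at $j=n-m\leqslant N-2$. Hence $D=0$, which proves \eqref{shape}. \hfill$\square$

\end{document}
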